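# Sharp Bounds on Relative-Strength and Noise Sensitivity for Combinatorial Bandits with Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagde and Saha compare two arms of a combinatorial bandit through their Relative-Strength, the average effect of exchanging them inside a random set of $k$ arms. We ask how much of an unknown monotone reward these averages can miss. For a reward whose values are spread over a constant range, we prove that the mean squared Relative-Strength is $\Omega\big(\frac{\log\log k}{k\log k}\big)$, and that this order is attained. Equivalently, the best additive model of a balanced binary reward explains a $\Theta(\log\log k/\log k)$ share of its variance in the worst case. The bound follows from an isoperimetric inequality that remains tight for rare rewards. We also show that replacing $s$ of the $k$ arms at random changes a $[0,1]$-valued reward by $\Theta\big(\min\{1,\sqrt{s\log(2s)/k}\}\big)$ in the worst case. This extends Peres's noise stability theorem from halfspaces to shifted families, with the exact logarithmic loss. None of these bounds depends on the total number of arms.

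## 1. Introduction

**Problem Motivation** In the `MonCMAB` problem of Wagde and Saha [23], a learner plays $k$ out of $n$ arms and observes a noisy value of an unknown set function $F$. The only structure is that exchanging an arm for a better one improves $F$. Their algorithm accesses $F$ solely through the Relative-Strengths $\Delta(i,j)$, and its sample complexity is expressed in their inverse squares. This raises a basic question: *can the reward vary greatly from set to set while the Relative-Strengths are much weaker than those of a linear reward?*

**Limitations of the Linear Picture** For a linear reward of unit variance, the root mean square of $\Delta(i,j)$ has order $1/\sqrt k$. Replacing $s$ arms changes such a reward by about $\sqrt{s/k}$. One might expect both laws to hold for all monotone rewards. Both fail, because a reward can respond separately to the top half of the ranking, the top quarter, and so on through about $\log k$ scales. We determine exactly how far each law can fail.

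**Applications** Algorithms such as CSAR [20] assume an additive reward. Our bounds give the signal that an additive model is guaranteed to retain when the reward is only monotone. They also say how many members of a random team or product bundle can be replaced before its value becomes unreliable: $o(k/\log k)$ replacements are always harmless, and order $k/\log k$ need not be.

**Related Work** Cohen, Schmidt-Kraepelin and Mansour [3] use the same consistency condition for duels between teams, and also average over random teammates. Their stochastic guarantees, like those of [23], take the resulting gaps as given.

Binary monotone rewards are the *shifted families* of extremal set theory. Their counterparts on the cube are the *regular* Boolean functions, which lie between increasing halfspaces and general increasing functions. Both neighbouring classes are well understood.

A balanced halfspace has constant Fourier weight on the first level [8]. A halfspace of small measure $q$ has weight of order $q^2\log(1/q)$ there [12]. Halfspaces have noise sensitivity $O(\sqrt\delta)$ by Peres's theorem [18], which sharpened a bound of Benjamini, Kalai and Schramm [1].

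For balanced increasing functions, the smallest first-level weight has order $(\log n)^2/n$ [11], and noise of rate $1/\sqrt n$ can have a constant effect [15, 22]. The version of the KKL theorem for $k$-sets [17] gives the same lower bound $(\log n)^2/n$ in our setting when $k=n/2$. We raise this to the optimal $\log\log n/\log n$. Table 1 in Appendix A compares the three classes.

Several of our tools are borrowed.

- The sampling scheme is the dyadic quantile construction of Komlós, Major and Tusnády [14].
- The $\log\log k$ gain uses the Gaussian form [4, 13] of Talagrand's influence inequality [21].
- A factor $\sqrt{\log n}$ from summing over scales appears in the comparison of weighted and unweighted majorities in [1].
- Our examples adapt the Darling–Erdős statistic [5], the decorrelation of partial sums in [6], and Talagrand's random formula [22].

**Our Contributions**

- We prove an isoperimetric inequality that bounds the Relative-Strengths from below for every real-valued monotone reward (Theorem 5).
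- We show that it is tight for binary rewards with any success probability between $e^{-\sqrt k}$ and $1/2$ (Theorem 6).
- We determine the worst-case effect of $s$ random substitutions, up to universal constants, for all $1\le s\le k\le n/2$ (Theorem 8).
- We deduce a Peres-type bound for all regular Boolean functions (Corollary 9).

## 2. Problem Formulation

Let $1\le k\le n/2$, $p=k/n$ and $L=\log_2(k+2)$. Larger $k$ reduces to this case by taking complements. Throughout, $S$ is a uniformly random $k$-subset of $[n]$, and norms of set functions are $L^2$ norms under this law. The letters $c,C$ denote positive universal constants that may change between occurrences. Unmarked logarithms are natural. For the analysis, the arms are labelled from best to worst.

**Assumption 1 (Combinatorial Monotonicity)** *For all $i<j$ and all $(k-1)$-sets $R\subseteq[n]\setminus\{i,j\}$, we have $F(R\cup\{i\})\ge F(R\cup\{j\})$.*

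We call such an $F$ *monotone*. The inequalities in [23] are strict. This does not affect our bounds, since adding an arbitrarily small multiple of $-\sum_{i\in S}i$ makes a monotone function strictly monotone.

With $R$ uniform among the sets above, the Relative-Strength is
$$\Delta(i,j)=\mathbb E_R\big[F(R\cup\{i\})-F(R\cup\{j\})\big].$$

**Definition 1 (Energy, Spread and Noise Sensitivity)** *Let $\tilde S$ be an independent copy of $S$. Let $S'$ be obtained from $S$ by exchanging $s$ uniformly chosen members for $s$ uniformly chosen non-members. Define*
$$\mathcal E(F)=\frac{k}{n^2}\sum_{i<j}\Delta(i,j)^2,\qquad \mathrm{Spr}(F)=\mathbb E|F(S)-F(\tilde S)|,\qquad \mathrm{NS}_s(F)=\mathbb E|F(S)-F(S')|.$$

**Problem Objective:** Among monotone rewards, find the smallest energy compatible with a given spread, and the largest noise sensitivity compatible with values in $[0,1]$.

## 3. Connecting Relative-Strength to the Variation of the Reward

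### 3.1. Preliminaries

Let $x_i=\mathbf 1\{i\in S\}$, and put
$$\gamma=\frac{k(n-k)}{n(n-1)}\in[p/2,p],\qquad \theta_i=\frac{\mathrm{Cov}(F,x_i)}{\gamma}.$$
Let $\Pi$ be the orthogonal projection onto the additive functions, which are the affine functions of $x$.

**Lemma 2 (Energy Is Explained Variance)** *We have $\sum_i\theta_i=0$, $\Delta(i,j)=\theta_i-\theta_j$ and $\mathcal E(F)=p\sum_i\theta_i^2$. Moreover,*
$$\Pi F=\mathbb EF+\sum_i\theta_ix_i,\qquad \tfrac12\mathcal E(F)\le\mathrm{Var}(\Pi F)\le\mathcal E(F).$$

**Proof** The sum $\sum_ix_i$ is constant, and $\mathbb P(i\in S,\,j\notin S)=\gamma$. These facts give the first two identities, and the third follows from them. The remaining claims follow from $\mathrm{Cov}(x_i,x_j)=\gamma(\mathbf 1\{i=j\}-1/n)$. ■

For $i<j$, the quantity $\Delta(i,j)$ is linear in $F$ and nonnegative on monotone functions. Hence
$$G\text{ and }F-G\text{ monotone}\quad\Longrightarrow\quad\mathcal E(G)\le\mathcal E(F).\tag{1}$$

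### 3.2. Bounding the Effect of a Single Split

Write $\mathrm{Hyp}(N,N_1,m)$ for the number of marked items in $m$ draws without replacement from $N$ items, of which $N_1$ are marked.

**Lemma 3 (Balanced Splits)** *Let $X\sim\mathrm{Hyp}(N,N_1,m)$ with $|2N_1-N|\le1$, and let $\bar m=\min(m,N-m)$. If $x$ is an integer with $q=\min\{\mathbb P(X\le x),\mathbb P(X>x)\}>0$, then*
$$\mathrm{Cov}(\mathbf 1\{X>x\},X)\ge c\sqrt{\bar m}\,q\sqrt{\log(1/q)}\qquad\text{and}\qquad\log(1/q)\le3\bar m.$$

The proof is in Appendix A.2. We apply the lemma when $X$ counts the selected arms in the better half of a group. The covariance of $F$ with the centred count is then a multiple of the average Relative-Strength between the two halves.

## 4. Algorithm

We generate $S$ from independent splits of this kind. The procedure uses the true ranking and serves only the analysis.

Fix $B\subseteq[n]$ with $|B|\ge2$, and build a binary tree with root $B$. Each set $I$ with $|I|\ge2$ is a *node*. Its children are $I^+$, consisting of its best $\lceil|I|/2\rceil$ arms, and $I^-=I\setminus I^+$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

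**Algorithm 1: Dyadic-Sample$(B)$**

1. Draw $S\setminus B$ from its marginal law, and set $m_B=k-|S\setminus B|$.
2. For each node $I$, from the root downwards:
   - draw an independent standard normal variable $Z_I$;
   - let $X_I$ be the least $x$ with $\mathbb P\big(\mathrm{Hyp}(|I|,|I^+|,m_I)\le x\big)\ge\Phi(Z_I)$;
   - set $m_{I^+}=X_I$ and $m_{I^-}=m_I-X_I$.
3. Add to $S$ the arms $i\in B$ with $m_{\{i\}}=1$, and return $S$.

Let $g$ denote $F(S)$ as a function of the independent inputs $S\setminus B$ and $(Z_I)$.

**Lemma 4 (Correctness of Dyadic-Sample)** *The output is uniform. If $F$ is monotone and all inputs except $Z_I$ are fixed, then $g$ is a nondecreasing function of $X_I$, and hence of $Z_I$.*

The proof is in Appendix A.3.

## 5. Theoretical Analysis

### 5.1. Relative-Strength Analysis

Put $q_F(u)=\min\{\mathbb P(F>u),\mathbb P(F\le u)\}$. The integrand below is read as zero where $q_F(u)=0$.

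**Theorem 5 (Lower Bounds on Relative-Strength)** *Every real-valued monotone $F$ satisfies*
$$\int_{\mathbb R}q_F(u)\sqrt{\log\frac{L}{q_F(u)}}\;du\le C\sqrt{L\,\mathcal E(F)}.\tag{2}$$
*It also satisfies*
$$\mathcal E(F)\ge c\,\frac{\log L}{L}\,\mathrm{Spr}(F)^2\qquad\text{and}\qquad\Delta(1,n)\ge c\,\frac{\mathrm{Spr}(F)}{\sqrt k}.\tag{3}$$

For a binary reward whose rarer value has probability $q$, inequality (2) reads $\mathcal E(F)\ge c\,q^2\log(L/q)/L$.

**Proof Sketch:** Lemma 3 bounds the influence of $Z_I$ by the Relative-Strength between $I^+$ and $I^-$. These Relative-Strengths telescope along each depth of the tree, so the total influence is about $\sqrt{L\,\mathcal E(F)}$ at most. If the energy is small, every single influence is small, and hypercontractivity gains a logarithm. Appendix A.5 has the full proof.

**Theorem 6 (Tightness)** *Let $k$ exceed a universal constant, and let $e^{-\sqrt k}\le q\le1/2$. For every $n\ge2k$, there is a monotone $F$ with values in $\{0,1\}$ such that*
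$$q\le\mathbb EF\le q\,(1+C/L)\qquad\text{and}\qquad\mathcal E(F)\le C\,\frac{q^2\log(L/q)}{L}.$$

The example, given in Appendix A.6, pays 1 when $S$ contains unusually many of the best $t$ arms for some $t$ in a geometric sequence. At $q=1/2$ it shows that the first bound in (3) is tight. The second bound in (3) is tight for the linear reward $|S\cap[\lfloor n/2\rfloor]|$.

**Corollary 7 (Additive Models from Full-Bandit Feedback)** *Let $F$ be monotone with values in $[0,1]$ and $\mathrm{Spr}(F)\ge\epsilon$. Suppose rewards are observed with zero-mean $1$-sub-Gaussian noise, and put $\omega=\epsilon^2(\log L)/L$. From $\lceil Cn/\omega\rceil$ uniform plays, and without knowing the ranking, one can compute an additive $\hat F$ with*
$$\mathbb E\|\hat F-F\|^2\le\mathrm{Var}(F)-c\,\omega.$$

For fixed $\epsilon<1/2$ and large $k$, Theorem 6 shows that no additive model can guarantee a gain of larger order, even with unlimited data.

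### 5.2. Noise Sensitivity Analysis

**Theorem 8 (Worst-Case Effect of Substitutions)** *For all $1\le s\le k\le n/2$,*
$$c\min\left\{1,\sqrt{\frac{s\log(2s)}{k}}\right\}\le\sup_F\mathrm{NS}_s(F)\le C\min\left\{1,\sqrt{\frac{s\log(2s)}{k}}\right\}.$$
*The supremum is over monotone $F$ with values in $[0,1]$. The lower bound is attained by binary rewards.*

**Proof Sketch:** Making $s$ substitutions is comparable to reshuffling $S$ inside a random group $B$ of about $s/p$ arms. That group holds about an $s/k$ share of the energy, and its tree has $O(\log 2s)$ relevant depths. For the lower bound, we feed threshold tests at up to $\log(2s)$ scales into a random increasing formula. See Appendices A.7 and A.8.

A function $f:\{0,1\}^n\to\{0,1\}$ is *regular* if it is coordinatewise nondecreasing and satisfies Assumption 1 on the sets of every size, for one common ordering of the coordinates.

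**Corollary 9 (Regular Boolean Functions)** *Let $f$ be regular and let $x$ be uniform on $\{0,1\}^n$. Obtain $x'$ by resampling each coordinate independently with probability $\delta$. Then*
$$\mathbb P\big(f(x)\ne f(x')\big)\le C\sqrt{\delta\log(2+\delta n)}.$$

**Remark 10** *The results compare with the linear case as follows.*

- *The Relative-Strength of the best arm over the worst is always at least of the linear order, $\mathrm{Spr}(F)/\sqrt k$.*
- *The mean squared Relative-Strength can be smaller than its linear order by a factor of $\log k/\log\log k$, and by no more.*
- *The effect of $s$ substitutions can exceed its linear order by a factor of $\sqrt{\log(2s)}$, until it saturates at $s\asymp k/\log k$.*

## 6. Conclusion

Combinatorial Monotonicity forces the Relative-Strengths to register the spread of the reward, and it makes the reward stable under substitutions. In both cases the loss relative to linear rewards is logarithmic, and we have found its exact order. These results concern typical sets. They do not bound the particular gap $\Delta(k,k+1)$, which can be arbitrarily small even for linear rewards.

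**Future Work:** The leading constants in Theorems 5 and 8 remain open. It would also be useful to know whether a non-uniform choice of the $k-1$ accompanying arms can remove the loss in Theorem 5.

## Appendix A. Supplementary Material

| Class of binary functions | Smallest additive share of the variance (balanced case) | Largest sensitivity at noise rate $\delta$ |
|---|---|---|
| **Monotone rewards on $k$-sets (Theorems 5, 6, 8; $\delta=s/k$)** | $\Theta(\log\log k/\log k)$ | $\Theta(\min\{1,\sqrt{\delta\log(2\delta k)}\})$ |
| Halfspaces on the cube | $\Theta(1)$ [8] | $O(\sqrt\delta)$ [18] |
| Increasing functions on the cube | $\Theta((\log n)^2/n)$ [11] | $\Theta(\min\{1,\delta\sqrt n\})$ [15, 22] |

Table 1: Our bounds and those known for the two neighbouring classes.

### A.1. Standard Facts

**(F1)** [9] A hypergeometric variable $Y$ with mean $\lambda$ satisfies $\mathbb P(Y<\lambda/2)\le e^{-\lambda/8}$. It also satisfies $\mathbb Ee^{\rho(Y-\lambda)}\le e^{\lambda\rho^2}$ for $0\le\rho\le1$.

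**(F2)** [19] A hypergeometric variable has the law of a sum of independent Bernoulli variables. Any such sum $Y$, with mean $\lambda$ and variance $v>0$, has a log-concave mass function and satisfies
$$\max_{y\in\mathbb Z}\big|\sqrt v\,\mathbb P(Y=y)-\varphi\big((y-\lambda)/\sqrt v\big)\big|\le C/\sqrt v.$$
The Berry–Esseen and Bernstein inequalities apply to it, and its fourth central moment is at most $v+3v^2$.

**(F3)** [10] Nondecreasing functions of the counts of $S$ in two disjoint sets have nonpositive covariance.

**(F4)** [2] For a function $g$ of independent variables, $\mathrm{Var}\,g\le\sum_I\mathbb E\,\mathrm{Var}_Ig$. If $g\ge0$, then also $\mathrm{Ent}\,g\le\sum_I\mathbb E\,\mathrm{Ent}_Ig$. The subscript means that only variable $I$ is integrated. The functional $\mathrm{Ent}\,g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$ is convex and homogeneous of degree one.

**(F5)** [16] The Ornstein–Uhlenbeck semigroup satisfies $\|P_th\|_2\le\|h\|_{1+e^{-2t}}$ under the Gaussian measure.

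**(F6)** [7] Functions on $k$-sets decompose into orthogonal spaces $V_0,\dots,V_k$. An operator commuting with all permutations of the arms acts as a scalar on each of them. The space $V_d$ contains $\chi_d=\prod_{i=1}^d(x_{2i-1}-x_{2i})$.

### A.2. Proof of Lemma 3

Let $N_2=N-N_1$. The claims are invariant under reflection of $X$. Replacing $X$ by $N_1-X$ if necessary, assume $m\le N/2$. Then, replacing $X$ by $m-X$ if necessary, assume $q=\mathbb P(X>x)$. Now $\bar m=m\ge1$ and the support is $\{0,\dots,m\}$.

Write $\pi(y)=\mathbb P(X=y)$, $Q(y)=\mathbb P(X\ge y)$ and $\nu=\mathbb EX$. The second claim follows from
$$q\ge\pi(m)=\binom{N_1}{m}\Big/\binom Nm\ge\Big(\frac{N_1}{eN}\Big)^m\ge(3e)^{-m}.$$

For the first claim, let $K(y)=\mathbb E[(X-\nu)\mathbf 1\{X\ge y\}]$. Then
$$K(y)=\frac{\pi(y)\,y\,(N_2-m+y)}{N},\qquad K(y+1)=\frac{\pi(y)(N_1-y)(m-y)}{N}.$$
Indeed, the two expressions are consistent by the formula for $\pi(y+1)/\pi(y)$. Their difference is $\pi(y)(y-\nu)$, and the second vanishes at $y=m$.

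Put $v=N_1N_2m(N-m)/N^3$, so that $v\ge m/9$ and $\mathrm{Var}X\le2v$. Both coefficients of $\pi(y)$ above equal $v$ at $y=\nu$. Therefore
$$K(y)\ge v\pi(y)\ \text{ for }y\ge\nu,\qquad K(y+1)\ge v\pi(y)\ \text{ for }y\le\nu.\tag{4}$$

**Central thresholds.** Let $K^*=\max_yK(y)=\frac12\mathbb E|X-\nu|$. By Markov's inequality, at least half of the mass lies on at most $8K^*+1$ integers. By (4), each integer has mass at most $K^*/v$. Thus $K^*(8K^*+1)\ge v/2$, and $v\ge1/9$ forces $K^*\ge\sqrt v/10$. Cauchy–Schwarz then gives $\mathbb P(X>\nu)\ge1/200$.

The integral over $[0,u]$ of the decreasing rearrangement of $X-\nu$ is concave in $u$. It vanishes at $0$ and $1$, and its maximum is $K^*$. Hence, for $y=x+1$,
$$\mathrm{Cov}(\mathbf 1\{X>x\},X)=K(y)\ge q\cdot\tfrac12\mathbb E|X-\mathbb EX|.\tag{5}$$
This proves the first claim when $q\ge200^{-2}$. Note that (5) holds for any finitely supported law.

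**Tail thresholds.** Suppose $q<200^{-2}$, and let $y_0$ be the least integer exceeding $\nu$. Then $Q(y_0)>\sqrt q$, so $y>y_0$. By log-concavity, $h(j)=\pi(j)/Q(j)$ is nondecreasing.

If $h(y)>1/2$, then (4) gives $K(y)\ge vq/2$. This suffices because $\log(1/q)\le3m\le27v$.

If $h(y)\le1/2$, then
$$\tfrac12\log(1/q)\le\log\frac{Q(y_0)}{Q(y)}=\sum_{j=y_0}^{y-1}-\log(1-h(j))\le2(y-\nu)h(y).$$
Multiplying $K(y)\ge(y-\nu)q$ by $K(y)\ge v\,h(y)q$ gives $K(y)^2\ge\frac14vq^2\log(1/q)$. ■

### A.3. Proof of Lemma 4 and Bounds at One Node

**Proof of Lemma 4** Each split has the same conditional law as it has for a uniform set, so the output is uniform.

One additional draw raises a hypergeometric count by 0 or 1. The same is therefore true of each of its quantiles. With the Gaussian inputs fixed, raising $m_J$ by one thus raises the count of exactly one child of $J$ by one. By induction, it adds exactly one arm to $S\cap J$.

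It follows that raising $X_I$ by one adds an arm of $I^+$ and removes an arm of $I^-$. By Assumption 1, this cannot decrease $F$. ■

For a node $I$, let $\Delta_I$ be the average of $\Delta(i,j)$ over $i\in I^+$ and $j\in I^-$. Define
$$\lambda_I=p|I|,\qquad\bar m_I=\min(m_I,|I|-m_I),\qquad\xi_I=\frac{X_I-m_I|I^+|/|I|}{\sqrt{\bar m_I}}.$$
When $\bar m_I=0$, the split is deterministic and ratios with this denominator are read as zero. The variable $\xi_I$ has mean zero and variance at most $1/4$ given $S\setminus I$.

Call $I$ *atypical* if $\bar m_I<\lambda_I/2$. Both $m_I$ and $|I|-m_I$ have mean at least $\lambda_I$, so (F1) gives
$$\mathbb P(I\text{ atypical})\le2e^{-\lambda_I/8}.\tag{6}$$
Finally, for monotone $F$ put
$$\kappa_I=\mathrm{Cov}_I(g,X_I)\ge0,\qquad\beta_I=\mathbb E\big[\kappa_I/\sqrt{\bar m_I}\big]=\mathbb E[F\xi_I].$$

**Lemma 11 (One Node)** *Let $F$ be monotone with values in $[0,1]$. Then:*

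(a) $\mathbb E\kappa_I\le\lambda_I\Delta_I$.

(b) $\mathrm{Var}_Ig+\mathrm{Cov}_I(g,Z_I)\le C\kappa_I/\sqrt{\bar m_I}$.

(c) $\mathrm{Ent}_Ig\le C\kappa_I$, *and* $\mathrm{Ent}_Ig\le C\kappa_I\sqrt{\Lambda/\bar m_I}+2e^{-\Lambda/2}$ *for every* $\Lambda\ge1$.

**Proof** The numerator of $\xi_I$ equals
$$\frac{|I^-|}{|I|}\sum_{i\in I^+}x_i-\frac{|I^+|}{|I|}\sum_{j\in I^-}x_j.$$
Hence $\mathbb E\kappa_I=\gamma\frac{|I^+||I^-|}{|I|}\Delta_I$, which gives (a).

Fix all inputs except $Z_I$. By Lemma 4,
$$g=w_*+\sum_xw_x\mathbf 1\{X_I>x\},$$
where the coefficients are nonnegative, $\sum_xw_x\le1$, and each indicator is nonconstant. By linearity and convexity, it suffices to treat one indicator. It has the form $\mathbf 1\{Z_I>z\}$. Let $q$ be the probability of its rarer value.

Its variance is at most $q$. Its covariance with $Z_I$ is $\varphi(z)\le Cq\sqrt{\log(1/q)}$, by the usual Gaussian tail bounds. Lemma 3 now gives (b).

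Its entropy is at most $2q\log(1/q)$, which by Lemma 3 is at most $C\kappa_I\sqrt{\log(1/q)/\bar m_I}$. The first part of (c) follows from $\log(1/q)\le3\bar m_I$. The second part is immediate if $\log(1/q)\le\Lambda$. Otherwise, use $q\log(1/q)\le\sqrt q\le e^{-\Lambda/2}$. ■

Part (a) yields two bounds. The second is obtained by separating the atypical case:
$$\beta_I\le\lambda_I\Delta_I,\qquad\beta_I\le\sqrt{2\lambda_I}\,\Delta_I+\mathbb E\big[F\xi_I\mathbf 1\{I\text{ atypical}\}\big].\tag{7}$$

### A.4. Summing over the Tree

Put $L_B=\log_2(2+p|B|)$ and $\Lambda_B=32L_B$. Define
$$\ell_B(F)=\sum_{\lambda_I\le\Lambda_B}\lambda_I\Delta_I+\sum_{\lambda_I>\Lambda_B}\sqrt{\lambda_I}\,\Delta_I,\qquad\zeta_B=\sum_{\lambda_I>\Lambda_B}\xi_I\mathbf 1\{I\text{ atypical}\}.$$
The functional $\ell_B$ is linear, and it is nonnegative on monotone functions. By (7),
$$\sum_I\beta_I\le2\ell_B(F)+\mathbb E[F\zeta_B].\tag{8}$$

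**Lemma 12 (Total Influence)** *Let $F$ be real-valued and monotone, and put $\mathcal E_B=p\sum_{i\in B}\theta_i^2$. Then:*

(a) $\ell_B(F)\le C\sqrt{L_B\mathcal E_B}$, *and* $\sqrt{\lambda_I}\,\Delta_I\le C\sqrt{\mathcal E_B}$ *for each node $I$.*

(b) $\ell_{[n]}(F)\le C\sqrt k\,\Delta(1,n)$.

(c) *At most $p|B|$ nodes have $\lambda_I>\Lambda_B$. Moreover, $\mathbb E\zeta_B=0$ and $\|\zeta_B\|\le(2+p|B|)^{-2}$. If $B$ and $B'$ are disjoint, then $\zeta_B$ and $\zeta_{B'}$ are orthogonal.*

**Proof** Let $\lambda_{(d)}=p|B|2^{-d}$. A node at depth $d$ has size $\lfloor|B|2^{-d}\rfloor$ or $\lceil|B|2^{-d}\rceil$, and this size is at least 2. Hence $\lambda_{(d)}/2\le\lambda_I\le2\lambda_{(d)}$, and each child of the node has at least $\tau_d=|B|2^{-d}/6$ arms.

Let $D_d$ be the sum of $\Delta_I$ over the nodes at depth $d$. Let $A(t)$ be the mean of $\theta$ over the best $t$ arms of $B$, minus its mean over the worst $t$ arms of $B$.

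The children of the nodes at depth $d$ are disjoint intervals of $B$, and their mean values of $\theta$ are nonincreasing from left to right. So $D_d$ is at most the first of these means minus the last. It follows that $D_d\le A(t)$ for all $t\le\lceil\tau_d\rceil$.

The intervals $(\tau_d/2,\tau_d]$ are disjoint. Hardy's inequality therefore gives
$$\sum_d\frac{\tau_d}{2}D_d^2\le\sum_d\int_{\tau_d/2}^{\tau_d}A(\lceil t\rceil)^2\,dt\le\sum_{t=1}^{|B|}A(t)^2\le16\sum_{i\in B}\theta_i^2.$$
Thus $\sum_d\lambda_{(d)}D_d^2\le192\,\mathcal E_B$, which implies the bound for a single node. Next,
$$\ell_B(F)\le2\sum_{\lambda_{(d)}\le2\Lambda_B}\lambda_{(d)}D_d+\sum_{\lambda_{(d)}>\Lambda_B/2}\sqrt{2\lambda_{(d)}}\,D_d.$$
In the first sum, the numbers $\lambda_{(d)}$ add up to at most $4\Lambda_B$. The second sum has at most $L_B$ terms. Cauchy–Schwarz gives (a). For (b), use $D_d\le\Delta(1,n)$ and $L\le C\sqrt k$ in the same display.

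A node with $\lambda_I>32$ has $2^d<p|B|/16$, which gives the count in (c). The term of $\zeta_B$ indexed by $I$ has mean zero given $S\setminus I$. Any term indexed by an ancestor of $I$, or by a set disjoint from $I$, is a function of $S\setminus I$. Distinct terms are therefore orthogonal, including terms from disjoint trees. By (6),
$$\|\zeta_B\|^2\le p|B|\,e^{-4L_B}\le(2+p|B|)^{-4}.\qquad■$$

### A.5. Proof of Theorem 5

In this section $B=[n]$ and $\ell=\ell_{[n]}$. The next lemma is a form of the inequality in [4, 13]. We include its semigroup proof, following [4].

**Lemma 13 (Gaussian Influence Inequality)** *Let $g$ be a nonconstant, coordinatewise nondecreasing function of $(Z_I)$ with values in $[0,1]$. Put $\alpha_I=\mathbb E[gZ_I]$ and $\alpha=\max_I\alpha_I$. Then $\alpha<1/2$ and*
$$\mathrm{Var}(g)\sqrt{\log(1/\alpha)}\le C\sum_I\alpha_I.$$

**Proof** We have $\alpha_I\le\mathbb E(Z_I)_+<1/2$. The function $\partial_IP_tg$ is nonnegative and has mean $e^{-t}\alpha_I$. It is at most $(e^{2t}-1)^{-1/2}\le M_t$, where $M_t=\max(1,t^{-1/2})$.

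Since $\partial_IP_{2t}g=e^{-t}P_t\partial_IP_tg$, fact (F5) gives
$$\|\partial_IP_{2t}g\|_2^2\le e^{-2t}\|\partial_IP_tg\|_{1+e^{-2t}}^2\le e^{-2t}M_t\,\alpha_I^{1+\tanh t}.$$
Consequently,
$$\mathrm{Var}\,g=4\int_0^\infty\sum_I\|\partial_IP_{2t}g\|_2^2\,dt\le4\sum_I\alpha_I\int_0^\infty e^{-2t}M_t\,\alpha^{\tanh t}\,dt.$$
The last integral is at most $C/\sqrt{\log(1/\alpha)}$, because $\tanh t\ge\frac34\min(t,1)$. ■

**Lemma 14 (One Layer of the Reward)** *Let $f$ be monotone with values in $[0,1]$, and let $0<q\le1/4$. Suppose that $\mathbb P(f=1)\ge q$ and $\mathbb P(f>0)\le2q$. Then:*

(i) $q\sqrt{\log(1/q)}\le C\ell(f)$.

(ii) *If $\mathcal E(f)\le L^{-1/2}$, then* $q\sqrt{\log(L/q)}\le C\ell(f)$.

**Proof** All node quantities refer to $f$. Let $k_0$ be a large universal constant.

**Case 1:** $k\ge k_0$ and $q\ge1/k$. We have $q/2\le\mathrm{Var}f\le2q$. Lemma 11(b) gives $\alpha_I\le C\beta_I$. By Lemma 13, inequality (8) and Lemma 12(c),
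$$q\sqrt{\log(1/\alpha)}\le C\ell(f)+Ck^{-2}.$$
The left side is at least $c/k$, so it absorbs the last term when $k_0$ is large. Cauchy–Schwarz gives $\alpha\le\sqrt{2q}\le q^{1/4}$, which proves (i).

For (ii), Lemma 12(a) gives $\sqrt{\lambda_I}\Delta_I\le CL^{-1/4}$. If $\lambda_I\le8\log L$, the first bound in (7) gives $\beta_I\le CL^{-1/4}\sqrt{\log L}$. Otherwise, the second bound and (6) give $\beta_I\le CL^{-1/4}+1/L$. Hence $\alpha\le\min\{1/2,CL^{-1/5}\}$, so $\log(1/\alpha)\ge c\log L$. Together with (i), this proves (ii).

**Case 2:** $k<k_0$ or $q<1/k$. Now $L\le C\log(1/q)$, so (i) implies (ii). Jensen's inequality on the support of $f$ gives
$$\mathrm{Ent}f\ge\mathbb Ef\cdot\log\frac1{\mathbb P(f>0)}\ge\tfrac12q\log(1/q).$$

Take $\Lambda=C_1(L+\log(1/q))$ with $C_1\ge32$. We bound each term of (F4) using Lemma 11(a) and (c). If $\lambda_I\le\Lambda$, then $\mathbb E\,\mathrm{Ent}_Ig\le C\lambda_I\Delta_I$. If $\lambda_I>\Lambda$, we use $\mathrm{Ent}_Ig\le1$ on the atypical event and obtain
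$$\mathbb E\,\mathrm{Ent}_Ig\le C\sqrt{\Lambda\lambda_I}\,\Delta_I+Ce^{-\Lambda/8}.$$
There are at most $k$ nodes of the second kind. In both cases, the term containing $\Delta_I$ is at most $C\sqrt\Lambda$ times the corresponding term of $\ell(f)$. Thus
$$\tfrac12q\log(1/q)\le C\sqrt\Lambda\,\ell(f)+Cke^{-\Lambda/8}.$$
For a large universal $C_1$, the last term is at most $\frac14q\log(1/q)$. Since $\Lambda\le C\log(1/q)$, this proves (i). ■

**Proof of Theorem 5** For $j\ge1$, define
$$u_j=\min\{u:\mathbb P(F>u)\le2^{-j}\},\qquad h_j=u_{j+1}-u_j,\qquad q_j=2^{-j-1}.$$
Only finitely many $h_j$ are positive. For these indices, put $f_j=\min\{1,(F-u_j)_+/h_j\}$. Each $f_j$ satisfies the hypotheses of Lemma 14 with $q=q_j$.

Both $F-h_jf_j$ and $F-\sum_jh_jf_j$ are nondecreasing functions of $F$, so they are monotone. Using (1) and the linearity of $\ell$, we get
$$h_j^2\,\mathcal E(f_j)\le\mathcal E(F),\qquad\sum_jh_j\,\ell(f_j)\le\ell(F).$$

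For $u\in[u_j,u_{j+1})$ we have $q_j<q_F(u)\le2q_j$. The part of the integral in (2) where $\mathbb P(F>u)\le1/2$ is therefore at most
$$2\sum_jh_j\,q_j\sqrt{\log(L/q_j)}.$$

By Lemmas 14(ii) and 12(a), the indices with $\mathcal E(f_j)\le L^{-1/2}$ contribute at most $C\ell(F)\le C\sqrt{L\,\mathcal E(F)}$. Every other index has $h_j\le L^{1/4}\sqrt{\mathcal E(F)}$. Since $\sum_jq_j\sqrt{\log(L/q_j)}\le CL^{1/4}$, those indices also contribute at most $C\sqrt{L\,\mathcal E(F)}$.

For the rest of the integral, apply the same argument to $-F$, which is monotone for the reversed ranking. This proves (2).

Next,
$$\mathrm{Spr}(F)=2\int\mathbb P(F>u)\,\mathbb P(F\le u)\,du\le2\int q_F(u)\,du.$$
The first bound in (3) now follows from (2). For the second, Lemmas 14(i) and 12(b) give $\sum_jh_jq_j\le C\sqrt k\,\Delta(1,n)$, and the same holds for $-F$. ■

### A.6. Proofs of Theorem 6 and Corollary 7

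Both of our examples use the counts
$$Y_j=|S\cap[t_j]|,\qquad t_j=4^jt_0\le n/2,\qquad j=1,\dots,m,$$
where $t_0$ is a positive integer. Each $Y_j$ is monotone. Its mean is $\lambda_j=pt_j$, and its variance lies in $[\lambda_j/4,\lambda_j]$.

**Lemma 15 (Decorrelation across Scales)** *For nondecreasing functions $f_1,\dots,f_m$,*
$$\mathrm{Var}\Big(\sum_jf_j(Y_j)\Big)\le3\sum_j\mathrm{Var}f_j(Y_j).$$

**Proof** Let $i<j$. Cut $[t_j]$ into $r=4^{j-i}$ blocks of size $t_i$, with counts $Y^{(1)},\dots,Y^{(r)}$. By symmetry, $f_i(Y_i)$ and $\frac1r\sum_bf_i(Y^{(b)})$ have the same covariance with $f_j(Y_j)$. By (F3), this average has variance at most $\mathrm{Var}f_i(Y_i)/r$. Therefore
$$\mathrm{Cov}\big(f_i(Y_i),f_j(Y_j)\big)\le2^{-(j-i)}\sqrt{\mathrm{Var}f_i(Y_i)\,\mathrm{Var}f_j(Y_j)}.$$
The claim follows because $\sum_j2^{-|i-j|}\le3$. ■

**Proof of Theorem 6** Take $t_0=\lceil k^{3/4}/p\rceil$ and let $m$ be as large as possible, so that $cL\le m\le L$. Put $\eta=6q/m$. Let $y_j$ be the largest integer with $\mathbb P(Y_j\ge y_j)\ge\eta$, and let $A_j=\{Y_j\ge y_j\}$.

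*A single event.* For large $k$, the number $\rho=\sqrt{\log(1/\eta)/\lambda_j}$ lies in $(0,1/4]$. By Jensen's inequality and (F1),
$$\exp\big(\rho\,\mathbb E[Y_j-\lambda_j\mid A_j]\big)\le e^{\lambda_j\rho^2}/\eta.$$
Hence
$$\mathbb E[Y_j-\lambda_j\mid A_j]\le2\sqrt{\lambda_j\log(1/\eta)}\le\lambda_j/2.\tag{9}$$
In particular $y_j\le3\lambda_j/2$, and so
$$\frac{\mathbb P(Y_j=y_j+1)}{\mathbb P(Y_j=y_j)}=\frac{(t_j-y_j)(k-y_j)}{(y_j+1)(n-t_j-k+y_j+1)}\ge\frac{(t_j/4)(k/4)}{2\lambda_jn}=\frac1{32}.$$
By the maximality of $y_j$, this gives $\eta\le\mathbb P(A_j)\le33\eta$.

*The mean.* Let $G=\sum_j\mathbf 1_{A_j}$. Then $\mathbb EG\ge6q$, and Lemma 15 gives $\mathrm{Var}\,G\le3\,\mathbb EG$. By the second moment inequality,
$$\mathbb P(G>0)\ge\frac{\mathbb EG}{\mathbb EG+3}\ge q.$$
Let $r$ be the least index with $\mathbb P(A_1\cup\dots\cup A_r)\ge q$, and let $F$ be the indicator of this union. Then $F$ is monotone and $q\le\mathbb EF\le q+33\eta$.

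*The energy.* The function $G-F$ is nondecreasing in the indicators $\mathbf 1_{A_j}$, so it is monotone. By (1) and Lemma 2, $\mathcal E(F)\le2\,\mathrm{Var}(\Pi G)$.

By symmetry, $\Pi\mathbf 1_{A_j}$ is an affine function of $Y_j$, and its slope is nonnegative. By (9), its variance is
$$\frac{\mathrm{Cov}(\mathbf 1_{A_j},Y_j)^2}{\mathrm{Var}\,Y_j}\le C\eta^2\log(1/\eta).$$
Lemma 15 now gives $\mathcal E(F)\le Cm\eta^2\log(1/\eta)\le Cq^2\log(L/q)/L$. ■

**Proof of Corollary 7** Play $T$ independent uniform sets $S_t$, with observed rewards $r_t$. Define
$$\hat\theta_i=\frac1{\gamma T}\sum_tr_t\big(\mathbf 1\{i\in S_t\}-p\big),\qquad\hat F=\frac1T\sum_tr_t+\sum_i\hat\theta_ix_i.$$
The estimates are unbiased, $\sum_i\hat\theta_i=0$, and $\mathbb E[r_t^2\mid S_t]\le2$. Hence $\mathbb E\|\hat F-\Pi F\|^2\le(4n+2)/T$. By orthogonality and Lemma 2,
$$\mathbb E\|\hat F-F\|^2\le\mathrm{Var}F-\tfrac12\mathcal E(F)+\frac{4n+2}{T}.$$
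Now apply (3). ■

### A.7. Proofs of the Upper Bound in Theorem 8 and Corollary 9

Write $E_BF=\mathbb E[F\mid S\setminus B]$, which averages $F$ over the permutations of $B$. As in Peres's proof [18], we average over disjoint random groups of coordinates.

**Step 1: reshuffling a random group.** Let $F$ be monotone with values in $[0,1]$. Apply (F4) conditionally on $S\setminus B$, followed by Lemma 11(b), inequality (8) and Lemma 12(a). This gives
$$\|F-E_BF\|^2\le C\sqrt{L_B\mathcal E_B}+C\,\mathbb E[F\zeta_B].$$

Let $B$ be uniform among the sets of size $b\ge2$. The mean of $\mathcal E_B$ is $\frac bn\mathcal E(F)\le\frac bn$, by Lemma 2.

For the last term, draw $r=\lfloor n/b\rfloor$ disjoint random groups $B_1,\dots,B_r$, each with the law of $B$. By Lemma 12(c), $\|\frac1r\sum_i\zeta_{B_i}\|\le r^{-1/2}$. The mean of $\mathbb E[F\zeta_B]$ is therefore at most $\sqrt{2b/n}$. By Jensen's inequality,
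$$\mathbb E_B\|F-E_BF\|^2\le C\sqrt{\frac bn\log(2+pb)}.\tag{10}$$

**Step 2: passing to substitutions.** Take $b=\lceil s/p\rceil$, which lies in $[2,n]$. Let $\mathsf Q$ be the average of the operators $E_B$, and let $\mathsf K$ be the transition operator from $S$ to $S'$. We claim that
$$\langle F,(1-\mathsf K)F\rangle\le13\,\langle F,(1-\mathsf Q)F\rangle\quad\text{for every }F.\tag{11}$$
By (F6), it suffices to check this for $\chi_d$ with $1\le d\le k$.

If $\chi_d(S)\neq0$, then $[2d]$ contains $d$ members and $d$ non-members of $S$. The probability that any of them is exchanged is at most $\min(1,2ds/k)$. Thus
$$\langle\chi_d,(1-\mathsf K)\chi_d\rangle\le2\min(1,2ds/k)\,\|\chi_d\|^2.$$

Now suppose that $B$ contains some $i\in[2d]$. Let $\tau$ exchange $i$ with another arm of $B$. If that arm is the partner of $i$ in $\chi_d$, then $\chi_d\circ\tau=-\chi_d$. Otherwise, $\chi_d-\chi_d\circ\tau$ is again a product of $d$ differences on disjoint pairs. When both arms belong to $[2d]$, this follows from
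$$(x_1-x_2)(x_3-x_4)-(x_3-x_2)(x_1-x_4)=(x_1-x_3)(x_2-x_4).$$
In all cases,
$$\|\chi_d\|\le\|\chi_d-\chi_d\circ\tau\|\le2\|\chi_d-E_B\chi_d\|.$$
The set $B$ meets $[2d]$ with probability at least $1-e^{-2ds/k}$. Hence
$$\langle\chi_d,(1-\mathsf Q)\chi_d\rangle\ge\tfrac14\big(1-e^{-2ds/k}\big)\|\chi_d\|^2.$$
Since $8/(1-e^{-1})<13$, this proves (11).

For binary $F$ we have $\mathrm{NS}_s(F)=2\langle F,(1-\mathsf K)F\rangle$. Inequalities (10) and (11) bound this by $C\sqrt{s\log(2s)/k}$. For general $F$, use
$$\mathrm{NS}_s(F)=\int_0^1\mathrm{NS}_s(\mathbf 1\{F>u\})\,du.$$
The bound $\mathrm{NS}_s(F)\le1$ is trivial. ■

**Proof of Corollary 9** Let $B$ be the set of resampled coordinates. Given $B$, the disagreement probability is $2\,\mathbb E\,\mathrm{Var}(f\mid x_{B^c})$. Condition on $|B|=b\ge1$, and put $X=\sum_{i\in B}x_i$ and $h=\mathbb E[f\mid x_{B^c},X]$. Then
$$\mathbb E\,\mathrm{Var}(f\mid x_{B^c})=\mathbb E\,\mathrm{Var}(f\mid x_{B^c},X)+\mathbb E\,\mathrm{Var}(h\mid x_{B^c}).$$

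The first term vanishes if $b=1$. Otherwise, apply (10) to the sets of each size, taking complements for sizes above $n/2$. After averaging over $B$, this term is at most $C\sqrt{(b/n)\log(2+b)}$.

For fixed $x_{B^c}$, the function $h$ is nondecreasing in the binomial variable $X$. Decomposing it into thresholds and using (5) gives
$$\mathrm{Var}(h\mid x_{B^c})\le C\,\mathrm{Cov}(h,X\mid x_{B^c})/\sqrt b.$$
The average of this covariance over $x_{B^c}$ and $B$ is $\frac bn\mathrm{Cov}(f,\sum_ix_i)\le b/\sqrt n$. So the second term is at most $C\sqrt{b/n}$.

Finally, average over $b\sim\mathrm{Bin}(n,\delta)$, using Cauchy–Schwarz and the concavity of the logarithm. ■

### A.8. Proof of the Lower Bound in Theorem 8

Put $\delta=s/k$, and let $\delta_0$ be a small universal constant.

First suppose that $\delta>\delta_0$. Take $t=\lfloor1/(2p)\rfloor$ and $F=\mathbf 1\{S\cap[t]\neq\emptyset\}$. With probability at least $1/8$, the set $S$ contains exactly one arm of $[t]$. That arm is removed with probability $\delta$. Independently, no new arm of $[t]$ enters with probability at least $1-(t-1)k/(n-k)\ge1/2$. Thus $\mathrm{NS}_s(F)\ge\delta_0/16$, which suffices.

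From now on, $\delta\le\delta_0$. Use the counts $Y_j$ of Appendix A.6 with $t_0=\lceil n/(16s)\rceil\le n/(8s)$. Let $m$ be the largest integer with $t_m\le n/2$ and $m\le1/\delta$. Then $m\ge1$ and $\delta m\ge c\min\{1,\delta\log(2s)\}$. It therefore suffices to find a binary monotone $F$ with $\mathrm{NS}_s(F)\ge c\sqrt{\delta m}$.

Write $Y_j'=|S'\cap[t_j]|$, and define
$$\sigma_j^2=\delta\lambda_j\ge\tfrac14,\qquad\mathcal D_j=\{Y_j\ge\lambda_j>Y_j'\}.$$
Since $\lambda_j\ge1/(4\delta_0)$ is large, (F2) gives
$$\tfrac13\le\mathbb P(Y_j\ge\lambda_j)\le\tfrac23,\qquad\mathbb P(Y_j=y)\ge\frac{c}{\sqrt{\lambda_j}}\ \text{ for integers }y\text{ with }|y-\lambda_j|\le\sqrt{\lambda_j}.\tag{12}$$

**Step 1: crossing probabilities.** We show that
$$\mathbb P(\mathcal D_j)\ge c\sqrt\delta,\qquad\mathbb P(\mathcal D_i\cap\mathcal D_j)\le C\delta\quad(i\ne j).\tag{13}$$

The probability $\mathbb P(\mathcal D_j\mid S)$ is a function $\phi_j(Y_j)$. Suppose that $Y_j=\lambda_j+u$ with $u\ge0$. Given $S$, the loss $W=Y_j-Y_j'$ is the difference of independent variables with laws $\mathrm{Hyp}(k,Y_j,s)$ and $\mathrm{Hyp}(n-k,t_j-Y_j,s)$. Hence
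$$\mathbb E[W\mid S]=\frac{\delta u}{1-p}\in[0,u/2],\qquad\mathrm{Var}(W\mid S)\le2\delta Y_j\le2\sigma_j^2+u.$$
The event $\mathcal D_j$ requires $W>u$. Bernstein's inequality gives $\phi_j(\lambda_j+u)\le\exp\big(-cu^2/(\sigma_j^2+u)\big)$, and so
$$\sum_y\sqrt{\phi_j(y)}\le C\sigma_j.\tag{14}$$

If $u\le\sqrt{\lambda_j}$, the first hypergeometric variable alone has variance at least $\sigma_j^2/8$. By (F2), the fourth central moment of $W$ is then at most a constant times its squared variance. Hölder's inequality gives $\mathbb E[(W-\mathbb E[W\mid S])_+\mid S]\ge c\sqrt{\mathrm{Var}(W\mid S)}$. By Paley–Zygmund, $\mathbb P(W\ge c_1\sigma_j\mid S)\ge c_1$ for a universal $c_1\in(0,1)$.

There are at least $c_1\sigma_j$ integers $y$ in $[\lceil\lambda_j\rceil,\lceil\lambda_j\rceil+c_1\sigma_j)$. Each has $y-\lambda_j\le3\sigma_j\le\sqrt{\lambda_j}$, and hence $\phi_j(y)\ge c_1$. With (12), this proves the first part of (13).

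For $i<j$, the counts $Y_i$, $Y_j-Y_i$ and $k-Y_j$ are independent binomial variables of parameter $p$, conditioned to sum to $k$. By (F2), their unconditioned point masses are at most $C/\sqrt{\lambda_i}$, $C/\sqrt{\lambda_j}$ and $C/\sqrt k$. The conditioning event has probability at least $c/\sqrt k$. Hence
$$\mathbb P(Y_i=y,\,Y_j=y')\le\frac{C}{\sqrt{\lambda_i\lambda_j}}\quad\text{for all }y,y'.$$
Together with (14), this gives
$$\mathbb P(\mathcal D_i\cap\mathcal D_j)\le\mathbb E\sqrt{\phi_i(Y_i)\phi_j(Y_j)}\le\frac{C\sigma_i\sigma_j}{\sqrt{\lambda_i\lambda_j}}=C\delta.$$

**Step 2: typical behaviour given a crossing.** Define
$$U=\{j:Y_j\ge\lambda_j\},\qquad U'=\{j:Y_j'\ge\lambda_j\},\qquad H=|U\setminus U'|=\sum_j\mathbf 1_{\mathcal D_j}.$$
By (12) and Lemma 15, $\mu=\mathbb E|U|\ge m/3$ and $\mathrm{Var}|U|\le m$. For a constant $A$, let
$$\mathcal G=\big\{|U|\ge\mu-A\sqrt m,\ \ |U'|\le\mu+A\sqrt m,\ \ H\le A\sqrt m\big\}.$$
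We claim that $\mathbb P(\mathcal G\mid\mathcal D_j)\ge1/2$ for every $j$, once $A$ is large.

Given $\mathcal D_j$ and $Y_j=y$, the set $S$ is uniform among the sets with $Y_j=y$. Move a random member outside $[t_j]$ to a random vacancy inside $[t_j]$. This couples the uniform laws for $y$ and $y+1$, and it can only enlarge $U$. Since $\mathcal D_j$ forces $Y_j\ge\lambda_j$, we obtain
$$\mathbb P\big(|U|<\mu-A\sqrt m\mid\mathcal D_j\big)\le\mathbb P\big(|U|<\mu-A\sqrt m\mid Y_j<\lambda_j\big)\le3/A^2.$$
The pair $(S,S')$ is exchangeable, and $\mathcal D_j$ forces $Y_j'<\lambda_j$. The same argument therefore bounds the conditional probability of $|U'|>\mu+A\sqrt m$ by $3/A^2$.

Finally, (13) and $\delta m\le1$ give $\mathbb E[H\mid\mathcal D_j]\le1+Cm\sqrt\delta\le C\sqrt m$. Markov's inequality completes the proof of the claim. Fix such an $A$.

**Step 3: the reward.** If $m<(6A)^2$, then $F=\mathbf 1\{Y_1\ge\lambda_1\}$ suffices, by (13).

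Otherwise, we use Talagrand's construction [22]. Let $w=\lceil\sqrt m\rceil$. Select each tuple in $[m]^w$ independently with probability $1-\exp(-\mu^{-w})$. Set $F(S)=1$ exactly when some selected tuple has all its entries in $U$. Every such $F$ is monotone.

For fixed $S$ and $S'$, the probability over the selection that $F(S)=1$ and $F(S')=0$ equals
$$\exp\Big(-\frac{|U'|^w}{\mu^w}\Big)\left[1-\exp\Big(-\frac{|U|^w-(|U|-H)^w}{\mu^w}\Big)\right].$$
On $\mathcal G$ we have $(|U'|/\mu)^w\le C$ and $(|U|/\mu)^w\ge c$. We also have
$$1-(1-H/|U|)^w\ge1-e^{-H/\sqrt m}\ge cH/\sqrt m.$$
So on $\mathcal G$ the displayed probability is at least $cH/\sqrt m$. Averaging over the selection gives
$$\mathbb E_F\,\mathrm{NS}_s(F)\ge\frac c{\sqrt m}\,\mathbb E[H\mathbf 1_{\mathcal G}]=\frac c{\sqrt m}\sum_{j=1}^m\mathbb P(\mathcal D_j\cap\mathcal G)\ge c\sqrt{\delta m}.$$
Some selection attains at least this average, which completes the proof of Theorem 8. ■
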